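# SHARP SOBOLEV ORDERS OF THE ATTAINABLE SUBSPACES OF LINEAR SYSTEMS WITH ONE DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle of Colonius and Hinrichsen for linear hereditary systems with a target function requires the attainable subspace $\mathcal A$ to be closed in $W^{1,p}$. We determine how badly this can fail for retarded systems with constant coefficients, one unit delay, $n$ states and $r$ independent inputs, on an integer horizon and for $1<p<\infty$. The least $k$ for which $\mathcal A\cap W^{k,p}$ is closed in $W^{k,p}$ is at most $(n-r+1)(n-r+2)/2$. This value is attained on every horizon greater than $n-r$. For $p=2$, the same least $k$ is the order of the Lagrange multipliers needed in the minimum energy problem. For one input, all possible Sobolev orders of $\mathcal A$ are found. Finally, for time-varying Fredholm systems without control delays, closedness in $W^{1,p}$ is characterized. This confirms a conjecture of Banks, Jacobs and Langenhop for that class.

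**Introduction.** Consider the system

$$
\dot x(t)=A_0x(t)+A_1x(t-1)+Bu(t)\quad\text{a.e. on }[0,N],\qquad x=0\ \text{ on }[-1,0]. \tag{1}
$$

Here $A_0,A_1$ are real $n\times n$ matrices, $B$ is a real $n\times r$ matrix of rank $r\ge1$, the horizon $N\geq1$ is an integer, and $u\in L_p$ with $1<p<\infty$. Write $Lu=x(N-1+\cdot)\in W^{1,p}([0,1],\mathbb R^n)$ for the final state. The attainable subspace is $\mathcal A=\operatorname{Im}L$.

Colonius and Hinrichsen [5, Thm. 3.1] prove a maximum principle for the end condition $Lu=\varphi$, assuming that $\mathcal A$ is closed in $W^{1,p}$. By Kurcyusz [11], this assumption cannot be dropped while the multiplier is sought in $(W^{1,p})^*$. It is also restrictive: for $N\ge2$ it holds iff $\operatorname{Im}A_1A_0^iB\subset\operatorname{Im}B$ for all $i\ge0$ [12].

The natural way to improve the maximum principle is to admit multipliers in $(W^{k,p})^*$. We therefore define the *index* of (1) by

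$$
\kappa=\min\{k\ge1:\ \mathcal A\cap W^{k,p}\text{ is closed in }W^{k,p}\},
$$

and ask two questions.

(Q1) How large can the index be?

(Q2) Up to finite dimensions and a Volterra transformation, $\mathcal A$ is a product of scalar Sobolev spaces, of orders $\kappa_1\le\dots\le\kappa_d=\kappa$. Which orders occur?

A chain of $n$ delayed integrators has index $n$, which suggests a bound linear in $n$. The true bound is quadratic. For one input and $N\geq n$, the largest index is exactly $n(n+1)/2$. Moreover, a full list of $n$ orders then occurs iff

$$
1=\kappa_1<\kappa_2<\dots<\kappa_n,\qquad \kappa_1+\dots+\kappa_j\le j^2\quad(j=1,\dots,n).
$$

To our knowledge, neither the bound nor this list has been obtained before.

In § 1 we define the orders and relate the index to multipliers. In § 2 we bound the index for all $n,r,N$. In § 3 we answer (Q2) for one input, building the systems from an interpolation problem in two variables. In § 4 we show that the bound of § 2 is attained for all $n,r,N$. The independent § 5 treats closedness for the time-varying systems of [5, § 4].

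**Notation and terminology.** We write $W^k$ for $W^{k,p}$ on $[0,1]$, scalar or vector valued, and put $m=n-r$. For linear subspaces, $X\doteq Y$ means that $X\cap Y$ has finite codimension in both. By $\mathcal O$ we denote the ring of real rational functions of $z$ without a pole at $0$. The $\mathcal O$-module generated by $g_1,\dots,g_s$ is $\langle g_1,\dots,g_s\rangle$.

By the Smith normal form, each submodule of $\mathcal O^n$ equals

$$
U(z^{k_1}\mathcal O\times\dots\times z^{k_d}\mathcal O\times0),\qquad U\in GL_n(\mathcal O), \tag{2}
$$

with unique *exponents* $0\le k_1\le\dots\le k_d$. The exponents of a matrix are those of its column module. The sum $k_1+\dots+k_j$ is the least order at $0$ of its $j\times j$ minors.

## 1. The type of the attainable subspace

Let $z$ act on functions by $(zv)(t)=\int_0^tv(s)\,ds$. On each $W^k$, $k\ge0$, this operator is compact and has no complex eigenvalue, so its spectrum is $\{0\}$. Hence $\mathcal O$ acts by bounded operators, and $GL_n(\mathcal O)$ by automorphisms, on every $W^k$. The space $z^kL_p$ consists of those $v\in W^k$ whose derivatives of order less than $k$ vanish at $0$.

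For a submodule $\Lambda\subset\mathcal O^n$, let $\Lambda L_p$ be the span of the functions $gv$ with $g\in\Lambda$ and scalar $v\in L_p$. Put

$$
R=(I-zA_0)^{-1},\qquad \Lambda_0=0,\qquad \Lambda_{j+1}=zR\,(A_1\Lambda_j+B\mathcal O^r). \tag{1.1}
$$

Thus $\Lambda_N$ is generated by the columns of $(zRA_1)^jzRB$, $0\le j<N$. We call its exponents $(\kappa_1,\dots,\kappa_d)$ the *type* of (1).

**PROPOSITION 1.1.** *$\Lambda_N$ is the only submodule $\Lambda$ with $\mathcal A\doteq\Lambda L_p$. In particular, the type depends only on $\mathcal A$, and for some $U\in GL_n(\mathcal O)$,*

$$
\mathcal A\doteq U(W^{\kappa_1}\times\dots\times W^{\kappa_d}\times0).
$$

*Moreover, $\mathcal A\cap W^k$ is closed in $W^k$ iff $k\ge\kappa_d$. Hence $\kappa=\kappa_d$.*

*Proof.* Put $x^j=x(j-1+\cdot)$ and $u^j=u(j-1+\cdot)$ on $[0,1]$. Integration of (1) gives $x^j=R\,(x(j-1)+zA_1x^{j-1}+zBu^j)$. Therefore

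$$
Lu=\sum_{j=0}^{N-1}(zRA_1)^jzRB\,u^{N-j}+\sum_{j=0}^{N-1}(zRA_1)^jR\,x(N-1-j). \tag{1.2}
$$

The first sum ranges over $\Lambda_NL_p$. The second is an operator of finite rank in $u$, with values in $C^\infty$. Thus $\mathcal A\doteq\Lambda_NL_p$.

Suppose $\Lambda L_p\doteq\Lambda'L_p$. We may assume that $\Lambda$ has the form (2) with $U=I$. Let $g\in\Lambda'$. For all $v$ in a subspace of finite codimension, we have $g_iv\in z^{k_i}L_p$ for $i\le d$ and $g_iv=0$ for $i>d$. Since $z$ is injective and $zL_p$ has infinite codimension in $L_p$, this forces $g\in\Lambda$. By symmetry, $\Lambda=\Lambda'$.

The spaces $\mathcal A\cap W^k$ and $\Lambda_NL_p\cap W^k$, and their intersection, are ranges of bounded operators from Banach spaces into $W^k$. Such a range is closed if it has finite codimension in a closed subspace. Also, a finite-dimensional extension of a closed subspace is closed. So the two spaces are closed simultaneously.

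After applying $U^{-1}$, it remains to consider $z^aL_p\cap W^k$. For $a\le k$ it is closed. For $a>k$ it is a proper dense subspace of $z^kL_p$. □

Now let $p=2$. For $\varphi\in\mathcal A$, let $u_\varphi$ minimize $\frac12\int|u|^2$ subject to $Lu=\varphi$. With the norm $\|\varphi\|_{\mathcal A}=\|u_\varphi\|_2$, the space $\mathcal A$ is a Hilbert space. A *multiplier of order $k$* for $\varphi$ is a functional $\zeta\in(W^k)^*$ such that

$$
\int_0^N u_\varphi\cdot v\,dt+\zeta(Lv)=0\qquad\text{whenever }Lv\in W^k. \tag{1.3}
$$

For $k=1$ this is the maximum principle of [5, Thm. 1.2], with the adjoint variable eliminated.

**PROPOSITION 1.2.** *Let $p=2$. If $k\ge\kappa$, every $\varphi\in\mathcal A$ has a multiplier of order $k$. If $k<\kappa$, the targets that have one form a meagre subset of the Hilbert space $\mathcal A$.*

*Proof.* Since $u_\varphi\perp\operatorname{Ker}L$, the integral in (1.3) equals $(\varphi,Lv)_{\mathcal A}$. By the Hahn–Banach theorem, a multiplier exists iff $(\varphi,\cdot)_{\mathcal A}$ is bounded on

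$$
S=\{y\in\mathcal A\cap W^k:\|y\|_{W^k}\le1\}.
$$

If $S$ is bounded in $\mathcal A$, this holds for all $\varphi$. Otherwise, by uniform boundedness, it holds only on a meagre set. The space $\mathcal A\cap W^k$ is complete under the sum of the two norms. Hence, by the open mapping theorem, $S$ is bounded in $\mathcal A$ iff $\mathcal A\cap W^k$ is closed in $W^k$. □

*Remark 1.1.* No novelty is claimed for this section. The algebraic description of attainable sets by Sobolev orders is, as far as we recall, due to Jakubczyk [10], whose preprint we could not consult. See also Bartosiewicz [3] on closedness, and [13] on the structure at infinity of delay systems. Proposition 1.2 is a version of Kurcyusz's argument [11]. Our subject is the set of values that these invariants can take.

## 2. An upper bound for the index

**THEOREM 2.1.** *Let $e=\min(m,N-1)$. Every system (1) satisfies*

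$$
\kappa\le 1+\sum_{j=1}^{e}(m+2-j)=1+\frac{e(2m+3-e)}{2}. \tag{2.1}
$$

*In particular, $\kappa\le(m+1)(m+2)/2$.*

The proof uses the degree of a rational subspace. Let $V$ be a subspace of $\mathbb R(z)^n$, and put $V^\circ=V\cap\mathcal O^n$. Let $\pi(V)$ be the exterior product of a basis of $V$, scaled so that its coordinates are coprime polynomials. Put $h(V)=\deg\pi(V)$, with $h(0)=0$. We use two facts from Forney [8]:

- $V$ has a polynomial basis whose degrees add up to $h(V)$.
- $h(V^\perp)=h(V)$, where $\perp$ refers to the standard bilinear form.

**LEMMA 2.1.** *Let $M$ be a polynomial matrix of degree at most $a$, acting on $V$. There is an integer $\ell\ge0$ such that*

$$
z^\ell(MV)^\circ\subset M(V^\circ),\qquad h(MV)+\ell\le h(V)+a\dim V.
$$

*Proof.* If $MV=0$, take $\ell=0$. Otherwise select $v_1,\dots,v_s$ from a basis as above, so that the $Mv_i$ form a basis of $MV$. Then

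$$
Mv_1\wedge\dots\wedge Mv_s=g\,\pi(MV)
$$

with a polynomial $g\neq0$, and $\deg g+h(MV)\le h(V)+as$. Let $\ell\le\deg g$ be the order of $g$ at $0$. Some maximal minor of $(Mv_1,\dots,Mv_s)$ has order exactly $\ell$. By Cramer's rule, $z^\ell y\in\langle Mv_1,\dots,Mv_s\rangle$ for every $y\in(MV)^\circ$. □

*Proof of Theorem 2.1.* If $m=0$, then $\Lambda_N=z\mathcal O^n$ and $\kappa=1$. Otherwise choose a real $m\times n$ matrix $E$ with kernel $\operatorname{Im}B$, and put

$$
F=E(I-zA_0),\qquad H=EA_1. \tag{2.2}
$$

Then (1.1) becomes

$$
\Lambda_{j+1}=\{zy:\ y\in\mathcal O^n,\ Fy\in H\Lambda_j\}. \tag{2.3}
$$

Let $V_j$ be the $\mathbb R(z)$-span of $\Lambda_j$, and let $Y_j=HV_j$. Then

$$
V_{j+1}=F^{-1}(Y_j)=(F^{\mathsf T}Y_j^\perp)^\perp .
$$

The spaces $Y_j$ increase, and each determines the next. Let $s$ be the least index with $Y_s=Y_{N-1}$. Then $0=Y_0\subsetneq\dots\subsetneq Y_s$. It follows that $s\le e$, that $\dim Y_j\ge j$ for $j\le s$, and that $V_N=V_{s+1}$.

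For $1\le j\le s$, apply Lemma 2.1 first to $H$ on $V_j$, and then to $F^{\mathsf T}$ on $Y_{j-1}^\perp$. We obtain $\ell_j\ge0$ with

$$
z^{\ell_j}Y_j^\circ\subset H(V_j^\circ),\qquad h(Y_j)+\ell_j\le h(V_j)\le h(Y_{j-1})+m+1-j.
$$

Summation gives

$$
\ell_1+\dots+\ell_s\le\sum_{j=1}^s(m+1-j). \tag{2.4}
$$

By (2.3), $zV_1^\circ=\Lambda_1$. Suppose that $z^kV_j^\circ\subset\Lambda_j$, and let $y\in V_{j+1}^\circ$. Then $Fy\in Y_j^\circ$, so $F(z^{k+\ell_j}y)\in H\Lambda_j$. Hence $z^{k+\ell_j+1}y\in\Lambda_{j+1}$. By induction,

$$
z^kV_N^\circ\subset\Lambda_{s+1}\subset\Lambda_N\qquad\text{for }k=1+\sum_{j=1}^s(\ell_j+1).
$$

No exponent of $\Lambda_N$ exceeds this $k$, and (2.4) gives (2.1). □

*Remark 2.1.* Step $j$ can raise the degree $h$ by at most $m+1-j$. Degree gained at one step can be converted into lost derivatives at a later step. This is the source of the quadratic growth.

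## 3. Systems with one input

In this section $r=1$, so $B$ is a column and $m=n-1$.

**THEOREM 3.1.** *A sequence of integers $(\kappa_1,\dots,\kappa_d)$ is the type of a system (1) with $n$ states, one input and horizon $N$ iff the following conditions hold:*

(a) $1\le d\le\min(n,N)$;

(b) $1=\kappa_1<\kappa_2<\dots<\kappa_d$;

(c) $\kappa_1+\dots+\kappa_j\le j^2+(j-1)(n-d)$ *for* $j=1,\dots,d$.

*For $d\ge2$, the system can be chosen in the form*

$$
\dot x_1(t)=u(t),\qquad \dot x_i(t)=x_{i-1}(t)+\sum_{k=1}^na_{ik}\,x_k(t-1)\quad(i=2,\dots,n). \tag{3.1}
$$

We need two lemmas. The first reads off the type from any polynomial solution of

$$
(I-zA_0-wA_1)\,P(z,w)=\Delta(z,w)\,B,\qquad \Delta(0,0)\ne0. \tag{3.2}
$$

Here $\Delta$ is scalar, and we write $P=\sum_j\gamma_j(z)w^j$ with $\gamma_j\in\mathbb R[z]^n$.

**LEMMA 3.1.** *Assume (3.2). There are a basis $v_1=RB,v_2,\dots,v_n$ of $\mathcal O^n$, an integer $1\le d\le\min(n,N)$, and integers $0=\lambda_1\le\dots\le\lambda_d$ such that*

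$$
\langle\gamma_0,\dots,\gamma_{N-1}\rangle=\langle\gamma_0,\dots,\gamma_{d-1}\rangle=\langle z^{\lambda_1}v_1,\dots,z^{\lambda_d}v_d\rangle .
$$

*The type of the system is $(\lambda_1+1,\dots,\lambda_d+d)$.*

*Proof.* Put $C=RA_1$ and $v_1=RB$. As a formal series in $w$, we have $P=\Delta\sum_jC^jv_1w^j$. Since $\Delta(z,0)$ is a unit of $\mathcal O$,

$$
\langle\gamma_0,\dots,\gamma_{s-1}\rangle=\langle v_1,Cv_1,\dots,C^{s-1}v_1\rangle\qquad\text{for all }s.
$$

Because $v_1(0)=B\neq0$, the vector $v_1$ belongs to a basis of $\mathcal O^n$. Every element of a nonzero free $\mathcal O$-module of finite rank is a multiple of a member of some basis. Apply this successively to $Cv_i$ in $\mathcal O^n/\langle v_1,\dots,v_i\rangle$. We obtain a basis with

$$
Cv_i\in\eta_iv_{i+1}+\langle v_1,\dots,v_i\rangle,\qquad\eta_i\in\mathcal O\quad(i<n).
$$

Put $g_i=\eta_1\cdots\eta_{i-1}v_i$ for $i\le n$, and $g_i=0$ for $i>n$. Then

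$$
Cg_i\in g_{i+1}+\langle g_1,\dots,g_i\rangle,\qquad zC(z^ig_i)\in z^{i+1}g_{i+1}+\langle zg_1,\dots,z^ig_i\rangle .
$$

Hence $\langle\gamma_0,\dots,\gamma_{s-1}\rangle=\langle g_1,\dots,g_s\rangle$ and $\Lambda_N=\langle zg_1,\dots,z^Ng_N\rangle$. The nonzero vectors among $g_1,\dots,g_N$ form an initial segment $g_1,\dots,g_d$. Take for $\lambda_i$ the order of $\eta_1\cdots\eta_{i-1}$ at $0$. □

The second lemma solves an interpolation problem. For $1\le e\le m$, let $\mathcal P$ be the space of real polynomials $q(z,w)$ of total degree at most $m-1$ and of degree at most $e-1$ in $w$. Thus the coefficient of $w^{e-i}$ in $q$ is an arbitrary polynomial in $z$ of degree less than

$$
\nu_i=m-e+i\qquad(i=1,\dots,e).
$$

**LEMMA 3.2.** *Let $\mu_1,\dots,\mu_e\ge0$ be integers with*

$$
\mu_1+\dots+\mu_j\le\nu_1+\dots+\nu_j\qquad(j=1,\dots,e), \tag{3.3}
$$

*and let $\mathcal R=\prod_i\mathbb R[z]/(z^{\mu_i})$. Then for some invertible $f\in\mathcal R$, the map*

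$$
T_f:\mathcal P\to\mathcal R,\qquad T_fq=q(z,f),
$$

*is surjective.*

*Proof.* We use induction on $\dim\mathcal R=\sum\mu_i$. The case $\mathcal R=0$ is trivial.

The algebra $\mathcal R$ has finitely many ideals. Its quotient by a nonzero ideal is obtained by lowering some of the $\mu_i$, which preserves (3.3). The matrix of $T_f$ depends polynomially on $f$. So each of the following conditions defines a nonempty Zariski open subset of $\mathcal R$, the last by induction:

- $f$ is invertible;
- $T_f$ has the largest possible rank;
- $\operatorname{Im}T_f+\mathfrak a=\mathcal R$, for a given nonzero ideal $\mathfrak a$.

Fix $f$ in all these sets. If $\operatorname{Im}T_f$ contains a nonzero ideal, then $T_f$ is surjective. Assume that it contains none.

Let $q\in\operatorname{Ker}T_f$ and $g\in\mathcal R$. The rank is constant near $f$, so there is a smooth curve $q_s\in\operatorname{Ker}T_{f+sg}$ with $q_0=q$. Differentiating $q_s(z,f+sg)=0$ at $s=0$ gives

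$$
g\cdot T_f(\partial_wq)=-T_f\bigl(\partial_sq_s|_{s=0}\bigr)\in\operatorname{Im}T_f .
$$

As $g$ is arbitrary, $\operatorname{Im}T_f$ contains the ideal generated by $T_f(\partial_wq)$. Therefore $\partial_wq\in\operatorname{Ker}T_f$.

By iteration, all $w$-derivatives of $q$ vanish at $w=f$. Taylor's formula gives $q=0$ in $\mathcal R[w]$. In other words, $q$ is divisible by $z^a$, where $a=\max\mu_i$. Let $j$ be the number of indices with $\nu_i\le a$. Then, by (3.3),

$$
\operatorname{rank}T_f\ \ge\ \sum_{i=1}^e\min(\nu_i,a)=\sum_{i\le j}\nu_i+(e-j)a\ \ge\ \sum_{i=1}^e\mu_i .
$$

Thus $T_f$ is surjective. □

*Proof of Theorem 3.1. Necessity.* Let $\Delta$ be the determinant of $I-zA_0-wA_1$, and let $P$ be its adjugate applied to $B$. Then (3.2) holds, and $\deg\gamma_j\le n-1-j$. Lemma 3.1 gives (a) and (b).

With $F,H$ as in (2.2), equation (3.2) yields $F\gamma_0=0$ and $F\gamma_j=H\gamma_{j-1}$. The map $F:\mathcal O^n\to\mathcal O^m$ is onto with kernel $\mathcal Ov_1$, so $Fv_2,\dots,Fv_n$ is a basis of $\mathcal O^m$. By Lemma 3.1, the matrix

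$$
(H\gamma_0,\dots,H\gamma_{d-2})
$$

has independent columns and exponents $\lambda_2,\dots,\lambda_d$. For $2\le j\le d$, its last $j-1$ columns contain a nonzero minor of size $j-1$. The order of this minor at $0$ is at most its degree. Hence

$$
\lambda_2+\dots+\lambda_j\le\sum_{i=2}^j(n-d+i-1). \tag{3.4}
$$

Adding $1+2+\dots+j$ to both sides gives (c).

*Sufficiency.* For $d=1$, take $A_0=A_1=0$. For $d\ge2$, put $e=d-1$ and $\mu_i=\kappa_{i+1}-i-1$. By (b), $0\le\mu_1\le\dots\le\mu_e$. Condition (c), rewritten as in (3.4), is (3.3). Choose $f$ by Lemma 3.2.

*Step 1: making the interpolation bijective.* If $0\ne q\in\operatorname{Ker}T_f$, choose real $\alpha,\beta\neq0$ with $q(\alpha,\beta)\ne0$. Adjoin the factor $\mathbb R[z]/(z-\alpha)$ to $\mathcal R$, and the component $\beta$ to $f$. The map remains surjective, and its kernel loses one dimension.

After finitely many such steps we have an $\mathbb R[z]$-algebra $\tilde{\mathcal R}$ and a homomorphism $T:\mathbb R[z,w]\to\tilde{\mathcal R}$. The element $T(w)$ is invertible, and $T$ maps $\mathcal P$ bijectively onto $\tilde{\mathcal R}$. Hence it also maps $w\mathcal P$ bijectively onto $\tilde{\mathcal R}$.

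*Step 2: constructing the system.* Let $\mathcal Q$ be the space of polynomials of total degree at most $m$ and of degree at most $e$ in $w$. Then

$$
\mathcal Q=\operatorname{span}\{1,z,\dots,z^m\}\oplus w\mathcal P,\qquad \mathcal P+z\mathcal P\subset\mathcal Q .
$$

Put $X=\mathcal Q\cap\operatorname{Ker}T$. By Step 1, $\mathcal Q=\mathcal P\oplus X$, and $X$ has a basis

$$
P_i\in z^{i-1}+w\mathcal P\qquad(i=1,\dots,n). \tag{3.5}
$$

For $i\ge2$ we have $P_i-zP_{i-1}=wq_i$ with $q_i\in\mathcal P+z\mathcal P\subset\mathcal Q$. Since $T(w)$ is invertible, $Tq_i=0$, so $q_i\in X$. Thus there are real numbers $a_{ik}$ with

$$
P_i=zP_{i-1}+w\sum_{k=1}^na_{ik}P_k\qquad(i=2,\dots,n).
$$

Define (3.1) with these coefficients. The column $P=(P_1,\dots,P_n)^{\mathsf T}$ satisfies (3.2) with $\Delta=P_1$, and $P_1(0,0)=1$.

*Step 3: computing the type.* We have $\gamma_j=0$ for $j>e$, and $e+1=d\le N$. By Lemma 3.1, it suffices to show that $\Gamma=(\gamma_0,\dots,\gamma_e)$ has exponents $0,\mu_1,\dots,\mu_e$.

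Let $\mathcal M$ be the free $\mathbb R[z]$-module with basis $1,w,\dots,w^e$. Let $\mathcal N$ be the submodule generated by $P_1,\dots,P_n$, that is, by the rows of $\Gamma$. The real vector space $\mathcal P+\mathcal N$ contains $\mathcal Q$, and hence $1,w,\dots,w^e$. It is stable under multiplication by $z$, because $z\mathcal P\subset\mathcal Q$. Therefore $\mathcal P+\mathcal N=\mathcal M$.

It follows that $T$ induces an isomorphism $\mathcal M/\mathcal N\cong\tilde{\mathcal R}$ of $\mathbb R[z]$-modules. Localization at $z=0$ removes the factors adjoined in Step 1, and gives

$$
\mathcal O^{d}/\Gamma^{\mathsf T}\mathcal O^n\cong\bigoplus_{i=1}^e\mathcal O/z^{\mu_i}\mathcal O .
$$

So $\Gamma$ has rank $d$ and the required exponents. □

*Remark 3.1.* For $d=n$, condition (c) bounds the partial sums of the type by those of $1,3,\dots,2n-1$. For $N\ge n$, this last sequence is the type of

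$$
\dot x_1=u,\qquad \dot x_i(t)=x_{i-1}(t)+x_i(t-1),
$$

as one sees from $P_i=z^{i-1}(1-w)^{n-i}$. For $n=d=3\le N$, the complete list of types is

$$
(1,2,3),\ (1,2,4),\ (1,2,5),\ (1,2,6),\ (1,3,4),\ (1,3,5).
$$

*Remark 3.2.* Several ingredients have classical antecedents. The coefficient matrix of the adjugate was used for controllability by Manitius and Triggiani [14]. Inequalities like (3.4), between column degrees and invariant factors, occur in Rosenbrock's control structure theorem [15]. That theorem does not give sufficiency here, since $\Gamma$ must also satisfy (3.2). Step 2 is an elementary instance of the Hilbert–Burch presentation of a finite plane scheme [6, Ch. 3]. Differentiating a kernel element, as in Lemma 3.2, is Terracini's device. Related interpolation theorems for jets in general position are in [1], [4], whereas our jets all lie over $z=0$.

## 4. Extremal systems

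**THEOREM 4.1.** *For all $n\ge r\ge1$ and $N\ge1$, some system (1) attains equality in (2.1). In particular, for $N>n-r$ the largest index is exactly*

$$
\frac{(n-r+1)(n-r+2)}{2}.
$$

*Proof.* Put $d=e+1$, with $e$ as in Theorem 2.1. Apply Theorem 3.1, with $m+1$ states, to

$$
\kappa_i=i\quad(i<d),\qquad \kappa_d=d^2+e(m-e)-\frac{e(e+1)}2=1+\frac{e(2m+3-e)}2 .
$$

Conditions (a)–(c) hold, with equality in (c) for $j=d$. Now add $r-1$ uncoupled integrators, each with its own input. Each contributes one exponent equal to $1$, so the index is unchanged. □

By Proposition 1.2, for $p=2$ these systems have a residual set of attainable targets with no multiplier of order below the bound (2.1). Approximate attainability does not lower the bound, as the next result shows.

**PROPOSITION 4.1.** *Let $r=1$ and $N>n\ge2$. The system (3.1) constructed for the type $(1,2,\dots,n-1,\,n(n+1)/2)$ has the following properties.*

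(i) *Every $C^\infty$ target with support in $(0,1)$ is attainable.*

(ii) *$\mathcal A$ is dense in $W^{1,p}$.*

(iii) *For some $i$, every attainable target whose only nonzero component is the $i$th lies in $W^{n(n+1)/2,\,p}$.*

*Proof.* Here $e=m$, and $\Gamma$ is square with exponents $0,\dots,0,n(n-1)/2$. Its determinant has degree at most $n(n-1)/2$, so it is a nonzero constant times $z^{n(n-1)/2}$. Put $\hat\gamma_j(s)=s^{m-j}\gamma_j(1/s)$. The polynomial matrix $\hat\Gamma=(\hat\gamma_0,\dots,\hat\gamma_m)$ then has constant nonzero determinant, and hence a polynomial inverse.

Let $D=d/dt$, and let $y\in C^\infty(\mathbb R)$ vanish for $t\le0$. Substituting $z=1/s$ and $w=\sigma/s$ in (3.2), and reading $s$ as $D$ and $\sigma$ as the unit delay, shows that

$$
x(t)=\sum_{j=0}^m\hat\gamma_j(D)\,y(t-j) \tag{4.1}
$$

solves (1) for a smooth control. (This is a flat parametrization in the sense of [7].)

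For a target $\varphi$ as in (i), let $(y_0,\dots,y_m)^{\mathsf T}=\hat\Gamma(D)^{-1}\varphi$. Put $y(N-1-j+t)=y_j(t)$ for $t\in[0,1]$, and $y=0$ elsewhere. Then (4.1) has final state $\varphi$, which proves (i).

For (ii), it now suffices to show that $(x(N-1),x(N))$ takes every value in $\mathbb R^{2n}$. Suppose that $\alpha\cdot x(N)=\beta\cdot x(N-1)$ for all trajectories (4.1). The derivatives of $y$ at $N,N-1,\dots,N-n$ can be prescribed freely, so

$$
z\,\alpha\cdot P=w\,\beta\cdot P .
$$

Setting $w=0$ and using (3.5) gives $\alpha=0$, and then $\beta=0$.

For (iii), write $\Lambda_N$ in the form (2). By (1.2), the last row of $U^{-1}$ maps $\mathcal A$ into $W^{\kappa_n}$. Some entry of this row is a unit of $\mathcal O$. Take for $i$ its position. □

*Example 4.1.* Let $n=3$ and $N\ge3$. Take $\mathcal R=\mathbb R[z]/(z^3)$ and $f=1+z^2$. The construction gives

$$
P=\bigl((1-w)^2,\ z(1-w),\ z^2+w-w^2\bigr)^{\mathsf T}
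$$

and the system

$$
\dot x_1=u,\qquad \dot x_2(t)=x_1(t)+x_2(t-1),\qquad \dot x_3(t)=x_2(t)+x_1(t-1)+x_3(t-1).
$$

Its type is $(1,2,6)$.

The number 6 can be checked directly. Put $y(t)=x_3(t)-x_2(t-1)$. Then $\dot y(t)=x_2(t)+y(t-1)$, so $y\in W^{3,p}$ on $[0,N]$. Suppose the final state is $(0,\varphi,0)$. On the last three unit intervals, counted backwards, $y$ equals

$$
-\varphi',\qquad -\varphi''-\varphi,\qquad -\varphi'''-2\varphi' .
$$

Hence $\varphi\in W^{6,p}$.

*Remark 4.1.* Extremal systems with rational coefficients can be computed by linear algebra in every dimension. In the extremal case $\mathcal R=\mathbb R[z]/(z^\mu)$ with $\mu=\dim\mathcal P$, and one may take $f=\exp z$ modulo $z^\mu$. Indeed, for $0\ne q\in\mathcal P$, the function $q(z,\exp z)$ is a nonzero solution of a linear differential equation of order $\mu$ with constant coefficients. So it cannot vanish to order $\mu$ at $0$. This is the normality of Hermite's approximations to the exponential [9].

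*Remark 4.2.* For $r\ge2$ we have determined the largest index, but not the list of all types. Systems with several delays are not covered by §§ 1–4.

## 5. Closedness for time-varying systems

We now take the setting of [5, § 4]:

$$
\dot x=\hat A\dot x+B(\cdot)u\quad\text{on }[t_0,t_1],\qquad x(t_0)=0. \tag{5.1}
$$

Here $1<p<\infty$ and $B\in L_\infty$. The operator $\hat A$ is compact on $L_p$, and $I-\hat A$ is injective. This includes the retarded and Fredholm systems treated there.

Fix $t_0<b<t_1$, and put $Lu=x|_{[b,t_1]}$ and $\mathcal A=\operatorname{Im}L$. The norm on $W^{1,p}([b,t_1],\mathbb R^n)$ is $\|\varphi\|=|\varphi(b)|+\|\dot\varphi\|_p$, with Euclidean norms on vectors. Since $(I-\hat A)^{-1}-I$ is compact,

$$
\frac{d}{dt}Lu=Bu+Ku\quad\text{on }[b,t_1],\qquad K\text{ compact}. \tag{5.2}
$$

Let $B(t)^+$ denote the Moore–Penrose inverse.

**THEOREM 5.1.** *For system (5.1), $\mathcal A$ is closed in $W^{1,p}$ iff both of the following hold:*

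(a) *$B(\cdot)^+$ is essentially bounded on $[b,t_1]$;*

(b) *the space $\mathcal A_0=\{\varphi\in\mathcal A:\ B(t)^{\mathsf T}\dot\varphi(t)=0\text{ a.e.}\}$ is finite dimensional.*

*Moreover, if every $\varphi\in\mathcal A$ is reached by a control with $\|u\|_p\le c\|\varphi\|$, then $c\ge\operatorname{ess\,sup}_{[b,t_1]}\|B(t)^+\|$.*

*Proof.* We begin with the last assertion. Let $p'$ be the conjugate exponent. Fix $\xi\in\mathbb R^n$ and an interval $S\subset[b,t_1]$, and put

$$
u=1_SB^{\mathsf T}\xi,\qquad \rho_k(t)=\operatorname{sign}\sin kt,\qquad u_k=\rho_ku .
$$

Then $u_k\to0$ weakly in $L_p$, so $\|Lu_k\|\to\|Bu\|_p$ by (5.2). Choose $v_k$ with $Lv_k=Lu_k$ and $\|v_k\|_p\le c\|Lu_k\|$.

On $[b,t_1]$, the functions $B(u_k-v_k)=-K(u_k-v_k)$ lie in a compact subset of $L_p$. The functions $\rho_k1_S\xi$ tend weakly to zero in $L_{p'}$. Pairing the two sequences gives $\int(u_k-v_k)\cdot u_k\,dt\to0$. By Hölder's inequality,

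$$
\|u\|_2^2\le c\,\|Bu\|_p\,\|u\|_{p'} .
$$

Divide by the length of $S$ and shrink $S$ to a Lebesgue point. We obtain

$$
|B(t)^{\mathsf T}\xi|\le c\,|B(t)B(t)^{\mathsf T}\xi|\qquad\text{for a.e. }t.
$$

Using a countable dense set of vectors $\xi$, we conclude that $\|B(t)^+\|\le c$ a.e.

Suppose that $\mathcal A$ is closed. Such a constant $c$ exists by the open mapping theorem, so (a) holds. Let $\Pi(t)=B(t)B(t)^+$ be the orthogonal projection onto $\operatorname{Im}B(t)$. If $\varphi\in\mathcal A_0$ and $\|\varphi\|\le1$, then by (5.2)

$$
\dot\varphi=(I-\Pi)\dot\varphi=(I-\Pi)Kv\qquad\text{for some }v\text{ with }\|v\|_p\le c .
$$

So the unit ball of $\mathcal A_0$ is relatively compact, and (b) follows.

Conversely, assume (a) and (b). Let $Y=\Pi L_p([b,t_1],\mathbb R^n)$, a closed subspace, and put $Gu=\Pi\frac d{dt}Lu\in Y$. By (a) and (5.2), the map $y\mapsto G(1_{[b,t_1]}B^+y)$ is a compact perturbation of the identity on $Y$. Hence $\operatorname{Im}G$ contains a closed subspace of finite codimension in $Y$, and is itself closed.

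Now let $Lu_k\to\varphi$ for some sequence of controls. Then $Gu_k$ converges. By the open mapping theorem there are $v_k\to v$ with $Gv_k=Gu_k$. The functions $L(u_k-v_k)$ lie in $\mathcal A_0$, which is closed by (b). Thus $\varphi-Lv\in\mathcal A_0$, and $\varphi\in\mathcal A$. □

Condition (a) is hypothesis (H3) of Banks, Jacobs and Langenhop. As reported in [5], they conjectured that it is necessary for closedness [2, p. 619]. Colonius and Hinrichsen [5, Prop. 4.2] proved this under the range condition (H2), the integrability condition (4.2) and the solvability condition (4.3) of their paper. Theorem 5.1 removes all three assumptions. It also identifies (b) as exactly what must be added to (H3) to obtain a criterion.
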